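# A Short Convergence Proof for Differentially Private Local-Training ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit LT-ADMM-DP, the distributed nonconvex learning method of Ren et al. that combines local training with clipped, noisy gradients. We prove its convergence theorem from two elementary estimates. The first bounds a stationarity measure by the progress of one clipped step. The second bounds the disagreement between agents by completing a square in two ways. Neither estimate feeds back into the other, so one telescoping sum finishes the proof. The resulting bound has explicit constants and holds for every gradient stepsize, clipping threshold, and initialization.

## I. Introduction

Agents that train a model over a network can save communication by taking several local steps per round, and can protect their data by clipping and perturbing gradients. Ren, Ma, Bastianello, Johansson, Parisini, and Malikopoulos [1] combine these techniques in LT-ADMM-DP, a private version of the algorithm in [2]. Their main theorem bounds its stationarity error on smooth nonconvex costs.

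The only proof of this theorem that we know is the one in [1]. It writes the algorithm as a three-block system whose state contains exact gradients, and imports a diagonalization of that system from [2]. It then solves a separate recursion for the local drift and splits the clipping error into four terms, as in [3]. Its consensus and gradient estimates depend on each other, and a stepsize restriction is needed to close the loop.

Our argument draws on two earlier ideas. First, bounded update directions control disagreement regardless of the cost. This goes back at least to [4] and is used for clipped decentralized SGD in [5, Lemma 3]. Second, the progress of a normalized step can be compared with the gradient norm by a deterministic inequality [6, Lemma 2]; our Lemma 1 is an analogue for clipping. The linear dynamics that arise below are those of EXTRA [7], and blocks with the same spectrum are diagonalized in [8, Lemma 1].

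The contributions are the following.

- We replace the four-term split and the separate treatment of large and small gradients by one inequality (Lemma 1).
- We replace the diagonalization, the drift recursion, and the coupled estimates by one contraction argument (Lemma 2).
- We obtain a bound with no restriction on the gradient stepsize or clipping threshold (Theorem 1), and deduce [1, Theorem 1] from it (Corollary 1).

Sections II and III recall the problem and the algorithm. Section IV states the results, and Section V concludes. The Appendix contains the proofs. The privacy analysis of [1] is a separate result that we do not revisit.

## II. Problem Formulation and Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$. Vectors $a_1,\dots,a_N\in\mathbb R^n$ are stacked as the rows of a matrix $\mathbf A$. Their mean is $\bar a$, and $\Pi\mathbf A=\mathbf A-\mathbf 1\bar a^\top$. For random $\mathbf A$ we use the norm

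$$\|\mathbf A\|_{\mathbb E}=\Big(\frac1N\sum_{i=1}^N\mathbb E\|a_i\|^2\Big)^{1/2},$$

which satisfies $\|\mathbf A\|_{\mathbb E}^2=\|\Pi\mathbf A\|_{\mathbb E}^2+\mathbb E\|\bar a\|^2$.

### B. Problem formulation

The $N\ge2$ agents of a graph $\mathcal G$ seek to minimize

$$F(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\frac1{m_i}\sum_{h=1}^{m_i}f_{i,h}(x).$$

The factor $1/N$ follows the Appendix of [1], and $x^*$ denotes a minimizer of $F$. The assumptions are those of [1].

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** The graph $\mathcal G$ is undirected and connected.

**Assumption 3.** For all $i$ and $x$, $\|\nabla f_i(x)-\nabla F(x)\|\le\sigma_f$.

We write $\mathcal N_i$ for the neighbors of $i$ and $\mathcal L$ for the graph Laplacian. Its smallest nonzero eigenvalue is $\lambda_l$ and its largest is $\lambda_u$.

### C. Clipping

For a threshold $\zeta>0$, define

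$$\mathsf{Clip}(g)=\frac{\zeta g}{\zeta+\|g\|},\qquad H(a)=\min\{a^2,\zeta a\}\quad(a\ge0).$$

The function $\sqrt H$ is nondecreasing, concave, and zero at the origin, so it is subadditive. By the Cauchy–Schwarz inequality, for nonnegative numbers,

$$a\le a_1+\dots+a_j\quad\Longrightarrow\quad H(a)\le j\,\big(H(a_1)+\dots+H(a_j)\big).\tag{1}$$

For a nonnegative random variable $\xi$, we also have

$$\mathbb E H(\xi)\le\min\{\mathbb E\xi^2,\ \zeta\,\mathbb E\xi\}\le H\big(\sqrt{\mathbb E\xi^2}\big).\tag{2}$$

## III. Algorithm Description

Fix stepsizes $\gamma,\beta>0$, a penalty $\rho>0$, an integer $\tau\ge1$, and deterministic initial values $x_{i,0},z_{ij,0}\in\mathbb R^n$ for $j\in\mathcal N_i$. In round $k$ of LT-ADMM-DP, agent $i$ starts from $\phi_{i,k}^0=x_{i,k}$ and computes, for $t=0,\dots,\tau-1$,

$$\phi_{i,k}^{t+1}=\phi_{i,k}^t-\gamma\big(\mathsf{Clip}(g_{i,k}^t)+e_{i,k}^t\big)+\beta\sum_{j\in\mathcal N_i}(z_{ij,k}-\rho x_{i,k}).\tag{3}$$

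It then sets $x_{i,k+1}=\phi_{i,k}^\tau$, communicates with its neighbors, and updates

$$z_{ij,k+1}=\tfrac12(z_{ij,k}-z_{ji,k})+\rho x_{j,k+1}.\tag{4}$$

Here $g_{i,k}^t$ is the gradient at $\phi_{i,k}^t$ of the average loss on a freshly drawn local minibatch. The privacy noise $e_{i,k}^t\sim\mathcal N(0,\sigma_e^2\mathbf I_n)$ is independent of the past and of this minibatch.

## IV. Convergence Analysis

We need only the following part of [1, Assumption 4]. Unbiasedness is not used.

**Assumption 4.** A minibatch gradient $g$ of agent $i$ at any point $\phi$ satisfies $\mathbb E\|g-\nabla f_i(\phi)\|\le\sigma_g$.

The edge variables enter the analysis through two sums,

$$u_{i,k}=\beta\tau\sum_{j\in\mathcal N_i}(z_{ij,k}-\rho x_{i,k}),\qquad w_{i,k}=\frac{\beta\tau}2\sum_{j\in\mathcal N_i}(z_{ij,k}-z_{ji,k}).$$

We follow the point $c_k=\bar x_k+\bar u_k$. Appendix A shows that $c_k=\bar x_k$ for every $k\ge1$. We abbreviate

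$$\eta=\gamma\tau,\qquad \delta=\frac{\beta\tau\rho\lambda_l}{2},\qquad \theta=\frac{L\eta}{\delta},\qquad B=\sqrt{\zeta^2+n\sigma_e^2},$$

and measure the initialization by

$$R=\|\Pi\mathbf X_0\|_{\mathbb E}+\|\mathbf U_0\|_{\mathbb E}+\delta^{-1/2}\|\mathbf W_0\|_{\mathbb E}.$$

**Theorem 1.** *Suppose that Assumptions 1–4 hold and $\beta<2/(\tau\lambda_u\rho)$. For all $\gamma,\zeta>0$ and $K\ge1$,*

$$\begin{aligned}\frac1K\sum_{k=0}^{K-1}\mathbb E\,H(\|\nabla F(c_k)\|)\le{}&\frac{6\,(F(c_0)-F(x^*))}{K\eta}+3L\eta B^2+48H(3\theta B)\\&+48\sigma_f^2+16\zeta\sigma_g+\frac{144L^2R^2}{\delta K}.\end{aligned}\tag{5}$$

In [1], the initialization is measured by a vector $\widehat{\mathbf d}_0$, whose definition is recalled in Appendix D. In that notation, (5) gives the following statement.

**Corollary 1** ([1, Theorem 1]). *Suppose in addition that $\zeta>8\sigma_g$ and $\gamma\le C_0\lambda_l/(L\tau^2)$, where $C_0$ is any constant. Let $\mathbf K_1$ contain the indices $0\le k<K$ with $\|\nabla F(\bar x_k)\|\ge\zeta$, and let $\mathbf K_2$ contain the others. If $\bar u_0=0$, then*

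$$\begin{aligned}&\frac1K\,\mathbb E\Big[\sum_{k\in\mathbf K_1}\Big(\frac\zeta4-2\sigma_g\Big)\|\nabla F(\bar x_k)\|+\sum_{k\in\mathbf K_2}\frac14\|\nabla F(\bar x_k)\|^2\Big]\\&\quad\le\mathcal O\Big(\frac{F(\bar x_0)-F(x^*)}{K\gamma\tau}\Big)+\mathcal O\big(\gamma\tau(\zeta^2+\sigma_e^2)\big)+\mathcal O(\sigma_f^2+\zeta\sigma_g)+\mathcal O\Big(\frac{\|\widehat{\mathbf d}_0\|^2}{\rho^2KN}\Big).\end{aligned}\tag{6}$$

*For an arbitrary initialization, (6) holds with $L\|\bar u_0\|^2$ added to $F(\bar x_0)-F(x^*)$. The hidden constants depend only on $L,n,\lambda_l,\delta,C_0$, and the scaling used to define $\widehat{\mathbf d}_0$.*

**Remark 1 (Comparison).** The expectation in (6) is implicit in [1], whose proof takes $n=1$. The constants there also depend on $L$, the graph, and the consensus parameters. The detailed stepsize condition of [1] may be used in place of the one above (see Appendix D). Since $H(3\theta B)\le9\theta^2B^2$, the network term in (5) is of second order as $\gamma\to0$.

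**Remark 2 (Initialization).** The proof in [1] uses $\bar u_0=0$ when it applies its recursion for $\bar x_k$ at $k=0$. This condition holds if $z_{ij,0}=\rho x_{i,0}$. The pseudocode of [1] sets $z_{ij,0}=x_{i,0}$, for which it can fail, and then the additional term in Corollary 1 cannot be dropped.

To see this, take two agents, $\rho\ne1$, $f_{i,h}(x)=(x-a)^2/2$, and $x_{i,0}=z_{ij,0}=a\in\mathbb R$. Then $F(\bar x_0)=F(x^*)$ and $\widehat{\mathbf d}_0=0$, so the right side of (6) does not depend on $a$. But (3) gives $\mathbb E|\nabla F(\bar x_1)|\ge\beta\tau|1-\rho||a|-\eta B$. For $K=2$, the left side is therefore unbounded in $a$.

## V. Concluding Remarks

We proved the convergence theorem for LT-ADMM-DP by treating consensus and descent separately. Clipping bounds the input to a contracting linear system, and a single function $H$ measures both stationarity and gradient error. The error floor in (5) does not vanish with the stepsize, consistent with the known bias of clipped stochastic gradients [9]. A natural next question is whether the same separation survives compressed or asynchronous communication.

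## Appendix

### A. Preliminary transformation

Let $\mathbf M=\frac12\beta\tau\rho\,\mathcal L$. By Assumption 2 and the bound on $\beta$, its eigenvalues on $\mathbf 1^\perp$ lie in $[\delta,1)$.

Let $\mathbf S_k^t$ have rows $\gamma\sum_{\ell<t}(\mathsf{Clip}(g_{i,k}^\ell)+e_{i,k}^\ell)$, and put $\mathbf S_k=\mathbf S_k^\tau$. Each summand has second moment at most $B^2$, so

$$\|\mathbf S_k^t\|_{\mathbb E}\le\tfrac t\tau\,\eta B,\qquad 0\le t\le\tau.\tag{7}$$

Summing (3) over local steps gives

$$\mathbf\Phi_k^t=\mathbf X_k+\tfrac t\tau\mathbf U_k-\mathbf S_k^t.\tag{8}$$

Substituting (4) into the definitions of $u$ and $w$ gives

$$\mathbf U_{k+1}=\mathbf W_k-2\mathbf M\mathbf X_{k+1},\qquad\mathbf W_{k+1}=\mathbf W_k-\mathbf M\mathbf X_{k+1}.$$

All iterates are square integrable by induction. The two orientations of each edge cancel in $\sum_iw_{i,k}$, so $\bar w_k=0$ and hence $\bar u_{k+1}=0$. Therefore

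$$c_{k+1}=\bar x_{k+1}=c_k-\bar s_k.\tag{9}$$

With $\mathbf P_k=\Pi(\mathbf X_k+\mathbf U_k)$, the deviations from the mean satisfy

$$\Pi\mathbf X_{k+1}=\mathbf P_k-\Pi\mathbf S_k,\tag{10}$$

$$\mathbf P_{k+1}=(\mathbf I-2\mathbf M)\Pi\mathbf X_{k+1}+\mathbf W_k,\qquad\mathbf W_{k+1}=\mathbf W_k-\mathbf M\,\Pi\mathbf X_{k+1}.\tag{11}$$

### B. Key bounds

**Lemma 1.** *For all $p,g\in\mathbb R^n$,*

$$H(\|p\|)\le6\langle p,\mathsf{Clip}(g)\rangle+8H(\|g-p\|).$$

*Proof.* Put $b=\|g\|$, $\varepsilon=\|g-p\|$, and $v=\|\mathsf{Clip}(g)\|=\zeta b/(\zeta+b)$. Then $v\le\min\{b,\zeta\}$ and $vb\ge H(b)/2$. The product $v\varepsilon$ is at most $v^2/4+\varepsilon^2$ and at most $\zeta\varepsilon$, so $v\varepsilon\le vb/4+H(\varepsilon)$. Thus

$$\langle p,\mathsf{Clip}(g)\rangle\ge vb-v\varepsilon\ge\tfrac34vb-H(\varepsilon)\ge\tfrac13H(b)-H(\varepsilon).$$

The claim follows because $H(\|p\|)\le2H(b)+2H(\varepsilon)$ by (1). ∎

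**Lemma 2.** *Let $r=\sqrt{1-\delta}$ and $R_k=r^{\max\{k-2,0\}}R$. Under the hypotheses of Theorem 1, for all $k\ge0$ and $0\le t\le\tau$,*

$$\|\mathbf\Phi_k^t-\mathbf 1c_k^\top\|_{\mathbb E}\le R_k+3\eta B/\delta.$$

*Proof.* Along an eigenvector of $\mathbf M$ with eigenvalue $m\in[\delta,1)$, update (11) maps $(x,w)$ to

$$(x',w')=\big((1-2m)x+w,\ w-mx\big).$$

Complete the square in $q(x,w)=x^2-2xw+w^2/m$ in two ways:

$$q(x,w)=(x-w)^2+\frac{1-m}{m}\,w^2=(1-m)x^2+\frac{(w-mx)^2}{m}.$$

In particular, $q$ is positive definite. Since $x'-w'=(1-m)x$, the first expression at $(x',w')$ is $1-m$ times the second at $(x,w)$. The second expression also gives $q(x',w')\ge(1-m)x'^2$. Hence

$$q(x',w')=(1-m)\,q(x,w),\qquad x'^2\le q(x,w).\tag{12}$$

Summing $q$ over an orthonormal eigenbasis of $\mathbf 1^\perp$ and over the $n$ columns defines a norm on pairs of random matrices with columns in $\mathbf 1^\perp$:

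$$\|(\mathbf A,\mathbf W)\|_*^2=\tfrac1N\,\mathbb E\operatorname{tr}\big(\mathbf A^\top\mathbf A-2\mathbf A^\top\mathbf W+\mathbf W^\top\mathbf M^{-1}\mathbf W\big),$$

where $\mathbf M$ is inverted on $\mathbf 1^\perp$. By the triangle inequality, $\|(\mathbf A,\mathbf W)\|_*\le\|\mathbf A\|_{\mathbb E}+\delta^{-1/2}\|\mathbf W\|_{\mathbb E}$.

Let $E_k=\|(\Pi\mathbf X_{k+1},\mathbf W_k)\|_*$. By (12),

$$\|(\mathbf P_{k+1},\mathbf W_{k+1})\|_*\le rE_k,\qquad\|\mathbf P_{k+1}\|_{\mathbb E}\le E_k.$$

By (7) and (10), $E_k\le\|(\mathbf P_k,\mathbf W_k)\|_*+\eta B$. Thus $E_0\le R+\eta B$ and $E_{k+1}\le rE_k+\eta B$. As $1-r\ge\delta/2$, this yields $E_k\le r^kR+2\eta B/\delta$. Consequently,

$$\|\mathbf P_k\|_{\mathbb E}\le R_{k+1}+\frac{2\eta B}\delta,\qquad\|\mathbf X_k-\mathbf 1c_k^\top\|_{\mathbb E}\le R_k+\frac{2\eta B}\delta+\eta B.$$

Indeed, for $k=0$ both left sides are at most $R$. For $k\ge1$, the first bound follows from the bound on $E_{k-1}$, and the second follows from (10) and the first bound at $k-1$.

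Finally, (8) can be written as

$$\mathbf\Phi_k^t-\mathbf 1c_k^\top=\big(1-\tfrac t\tau\big)(\mathbf X_k-\mathbf 1c_k^\top)+\tfrac t\tau\mathbf P_k-\mathbf S_k^t.$$

By (7), its norm is at most $R_k+2\eta B/\delta+\eta B\le R_k+3\eta B/\delta$. ∎

### C. Proof of Theorem 1

Let $p_k=\nabla F(c_k)$. The privacy noise in round $k$ is centered and independent of $p_k$. Hence (7), (9), and the $L$-smoothness of $F$ give

$$\mathbb EF(c_{k+1})\le\mathbb EF(c_k)-\frac{\eta}{N\tau}\sum_{i,t}\mathbb E\langle p_k,\mathsf{Clip}(g_{i,k}^t)\rangle+\frac{L\eta^2B^2}{2}.$$

Applying Lemma 1 to each inner product, we obtain

$$\mathbb EH(\|p_k\|)\le\frac6\eta\,\mathbb E\big[F(c_k)-F(c_{k+1})\big]+3L\eta B^2+\frac8{N\tau}\sum_{i,t}\mathbb EH(\|g_{i,k}^t-p_k\|).\tag{13}$$

By Assumptions 1 and 3,

$$\|g_{i,k}^t-p_k\|\le\|g_{i,k}^t-\nabla f_i(\phi_{i,k}^t)\|+\big(\sigma_f+L\|\phi_{i,k}^t-c_k\|\big).$$

Regard $i$ as uniformly random. The first term has mean at most $\sigma_g$ by Assumption 4. The second has root mean square at most $\sigma_f+LR_k+3\theta B$ by Lemma 2. So (1) and (2) give, for each $t$,

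$$\begin{aligned}\frac1N\sum_i\mathbb EH(\|g_{i,k}^t-p_k\|)&\le2\zeta\sigma_g+2H(\sigma_f+LR_k+3\theta B)\\&\le2\zeta\sigma_g+6\sigma_f^2+6L^2R_k^2+6H(3\theta B).\end{aligned}$$

Insert this into (13) and average over $k<K$. The differences of $F$ telescope, $F(c_K)\ge F(x^*)$, and $\sum_kR_k^2\le(2+1/\delta)R^2\le3R^2/\delta$. This proves (5). ∎

### D. Proof of Corollary 1

We first express $R$ in the notation of [1]. Let $\mathbf J$ have rows $\nabla f_i(\bar x_0)$, so that $\|\Pi\mathbf J\|_{\mathbb E}\le\sigma_f$. The definitions of the variables $\mathbf Y_0,\tilde{\mathbf Y}_0$ in [1] are equivalent to

$$\mathbf U_0=\beta\tau\mathbf Y_0+\eta\mathbf J,\qquad\mathbf W_0=\tfrac12\beta\tau(\mathbf Y_0-\tilde{\mathbf Y}_0)+\eta\mathbf J.$$

The quantity $\widehat{\mathbf d}_0$ is defined by

$$\widehat{\mathbf V}\widehat{\mathbf d}_0=\big[\widehat{\mathbf Q}^\top\mathbf X_0;\ \widehat{\mathbf Q}^\top\mathbf Y_0;\ \widehat{\mathbf Q}^\top\tilde{\mathbf Y}_0\big].$$

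Here the columns of $\widehat{\mathbf Q}$ form an orthonormal basis of $\mathbf 1^\perp$, and $\widehat{\mathbf V}$ is an invertible matrix with block rows $\widehat{\mathbf V}_1,\widehat{\mathbf V}_2,\widehat{\mathbf V}_3$. For $n>1$, $\|\widehat{\mathbf d}_0\|$ is the Frobenius norm.

Our argument works for any invertible $\widehat{\mathbf V}$. Using operator norms, we record its scale by

$$\nu=\max\Big\{\frac{\sqrt\delta}{\beta\tau}\|\widehat{\mathbf V}_1\|,\ \|\widehat{\mathbf V}_2\|,\ \|\widehat{\mathbf V}_3\|\Big\},\qquad D=\frac{\beta\tau\nu\|\widehat{\mathbf d}_0\|}{\sqrt N}.$$

Then $\|\Pi\mathbf X_0\|_{\mathbb E}\le D/\sqrt\delta$, while $\Pi\mathbf U_0$ and $\mathbf W_0=\Pi\mathbf W_0$ each have norm at most $D+\eta\sigma_f$. Hence $R\le\|\bar u_0\|+(3D+2\eta\sigma_f)/\sqrt\delta$. Squaring and using $\beta\tau/\delta=2/(\rho\lambda_l)$ gives

$$\frac{L^2R^2}{\delta K}\le3\theta\,\frac{L\|\bar u_0\|^2}{K\eta}+\frac{108\,\nu^2L^2}{\lambda_l^2}\,\frac{\|\widehat{\mathbf d}_0\|^2}{\rho^2KN}+\frac{12\,\theta^2\sigma_f^2}{K}.\tag{14}$$

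The stepsize hypothesis is used only to bound $\theta$ in (14), and it gives $\theta\le C_0\lambda_l/\delta$. The detailed condition in [1] serves the same purpose. It forces a positive multiple of $\theta^2$ to be at most $1/4$, with a multiplier determined by the graph and $\beta,\tau,\rho$.

The left side of (6) is at most $\frac1{4K}\sum_k\mathbb EH(\|\nabla F(\bar x_k)\|)$. Moreover, $H(3\theta B)\le3\theta\zeta B\le(3L/\delta)\gamma\tau B^2$. If $\bar u_0=0$, then $c_k=\bar x_k$ for all $k$, and (5) and (14) prove (6).

If $\bar u_0\ne0$, only $c_0$ differs from the network average. By (1),

$$H(\|\nabla F(\bar x_0)\|)\le2H(\|\nabla F(c_0)\|)+2L^2R^2.$$

Smoothness gives $F(\bar x_0+\bar u_0)+F(\bar x_0-\bar u_0)\le2F(\bar x_0)+L\|\bar u_0\|^2$, and so

$$F(c_0)-F(x^*)\le2\big(F(\bar x_0)-F(x^*)\big)+L\|\bar u_0\|^2.$$

Together with (5) and (14), these prove the general statement. ∎

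**Remark 3.** For the choice made in [1], [2], the scale $\nu$ hides no dependence on the parameters. There $\widehat{\mathbf V}$ is an eigenvector matrix of the three-block system. Its diagonal eigenvalue matrix $\mathbf\Lambda$ has entries $0$ and $1-m\pm\mathrm i\sqrt{m(1-m)}$, and each entry $\omega$ satisfies $|1-\omega|\ge\sqrt\delta$ and $|1-2\omega|=1$. The eigenvector equations $\widehat{\mathbf V}_1(\mathbf\Lambda-\mathbf I)=\beta\tau\widehat{\mathbf V}_2$ and $\widehat{\mathbf V}_3(\mathbf I-2\mathbf\Lambda)=\widehat{\mathbf V}_2$ then give $\nu=\|\widehat{\mathbf V}_2\|$, which is at most $3$ in their normalization. The proofs above do not use this remark.
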